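# ZenoPool: Gradient Validation with the Optimal Acceptance Ratio

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeno++ (Xie et al., 2020) discards worker gradients until one points close enough to a validation gradient, and its guarantees count only the accepted steps. We ask how many honest gradients a step can cost, and whether a server that uses the same test can waste fewer. When the server and the honest workers sample alike, both questions have exact answers. With a new validation gradient at each step, the worst-case cost of Zeno++ is the size $A$ of a largest spherical code. We introduce ZenoPool, which stores $B$ validation gradients and spends the oldest one that approves the incoming message. Its worst-case long-run cost is exactly $1+(A-1)/B$, and no rule for spending $B$ stored gradients does better. The proof rests on a higher-order Caro–Wei inequality. ZenoPool has bounded error under any number of Byzantine workers. Without attacks its error can be driven to zero, whereas Zeno++ can diverge.

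## 1 Introduction

An asynchronous parameter server receives gradients one at a time. If the senders are anonymous and most may be Byzantine, it cannot compare them by voting. Zeno++ compares each gradient with a validation gradient computed on the server. Neither the model nor the validation gradient changes until some message passes.

Xie et al. (2020) bound the error after $T$ accepted steps. They note that they have no analysis of the acceptance ratio, and they measure false-positive rates near 50% on CIFAR-10. We study the worst case of this ratio, and the best worst case that a server can achieve. There are three obstacles:

- **Rare validation gradients can dominate.** If a validation gradient $v$ approves an honest message with probability $p(v)$, a step costs $\mathbb E[1/p(v)]$ messages. This can far exceed $1/\mathbb E[p(v)]$.
- **Stored gradients are not typical.** A server that keeps several validation gradients uses up the permissive ones first and is left with the restrictive ones.
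- **Approval is not transitive.** Gradients cannot be sorted into a few classes whose members all approve each other.

Our contributions are:

- We identify the worst-case cost of a Zeno++ step. It is bounded independently of the dimension $d$ for negative cosine thresholds, equals $d+1$ at threshold zero, and is exponential in $d$ for positive thresholds.
- We propose ZenoPool and prove that it attains the optimal false-positive rate for every symmetric test and every pool size $B$. At threshold zero this rate is $d/(d+B)$.
- We show that ZenoPool tolerates a mismatch between the validation and training distributions, and we bound its error on non-convex problems.
- We show that false positives alone can make Zeno++ diverge.

## 2 Related Work

Server-side validation is used in Zeno (Xie et al., 2019), FLTrust (Cao et al., 2021) and AFLGuard (Fang et al., 2022). Liu et al. (2023) use it to obtain dimension-free statistical rates. Gao et al. (2026) and Otsuka et al. (2026) give recent asynchronous defenses. Damaskinos et al. (2018) analyze the slowdown of the Kardam filter, which needs worker identities and an honest supermajority. We know of no earlier distribution-free bound on the rejections made by a validation loop. Karimireddy et al. (2021) showed that median-type aggregation can fail without attackers, and Section 6.1 gives an analogue for Zeno++.

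The closest mathematical work lies in two other areas:

- **The Caro–Wei inequality.** The bound $\mathbb E[1/p(v)]\le A$ in terms of an independence number is due to Caro (1979) and Wei (1981). Mannor and Shamir (2011) use its weighted form. Theorem 1 is an application of it.
- **First-come-first-served matching.** Our pool is an order-independent queue. Its product-form stationary law is known (Berezner et al., 1995; see also Adan and Weiss, 2012; Comte, 2019), and we rederive it in Lemma 2.

The new ingredient is Lemma 3, a sharp bound on the ratio of consecutive normalizing constants of this product form. Its first case is the Caro–Wei inequality.

## 3 Model

We minimize $F(x)=\mathbb E_z f(x;z)$ over $\mathbb R^d$ with $m$ workers. Let $P_x$ be the law of a mini-batch gradient at $x$. It has mean $\nabla F(x)$, and we assume that it gives no mass to $0$. Unless stated otherwise, the worker and server batch sizes $n$ and $n_s$ are equal, as in the main experiments of Xie et al. (2020).

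**Definition 1 (Threat Model).** A message is *fresh* if an honest worker computed it at the current model. The mini-batches behind the validation gradients and the fresh messages are i.i.d. Nothing depends on such a mini-batch before the server draws it or receives its gradient. Fresh messages keep arriving. Any finite number of other messages, stale or Byzantine, may arrive between them. These may depend on the whole past, including the validation gradients.

The server cannot tell which messages are fresh. The *cost* of a run is the number of fresh messages examined. If each honest worker has one message in flight at a time, stale messages add at most $m$ per model update.

| Notation | Description |
|---|---|
| $\gamma$ | Learning rate |
| $\rho,\epsilon,k$ | Test parameters and refresh period of Zeno++ |
| $c$ | Cosine threshold |
| $B$ | Pool size |
| $H$ | Accepted messages per epoch |
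| $N=H+B-1$ | Validation gradients per epoch |

## 4 Methodology

### 4.1 Zeno++

Zeno++ rescales a message $\tilde g$ to a vector $g$ with $\|g\|=\|v\|$. If $\gamma\langle v,g\rangle-\rho\|g\|^2\ge-\gamma\epsilon$, it moves to $x-\gamma g$. The condition is equivalent to
$$\cos(v,\tilde g)\ge \rho/\gamma-\epsilon/\|v\|^2 .$$
We take $\epsilon\ge0$. After every $k$ accepted steps, $v$ is recomputed at the current model before the next message is tested.

### 4.2 ZenoPool

**Definition 2 (Test).** A *test* is a symmetric, reflexive Borel relation $\sim$ on nonzero vectors. We call related vectors *compatible*. We use two examples:

- The *cosine test* is $\cos(v,g)\ge c$. An accepted message is rescaled to norm $\|v\|$.
- The *cosine-and-norm test* also requires $\frac12\le\|g\|/\|v\|\le2$. An accepted message is not rescaled.

**Algorithm 1: ZenoPool**

```
Server:
  repeat                                        (one epoch)
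    publish x;  s <- 0
    pool <- list of B-1 validation gradients at x
    for h = 1, ..., H
      append a new validation gradient at x to the pool
      receive messages until one, g, is compatible with a pool entry
      delete the oldest entry v that is compatible with g
      s <- s + g               (rescaled to |v| under the cosine test)
    x <- x - gamma * s / H

Honest worker:
  repeat: pull x, compute a mini-batch gradient, push it
```

With $B=H=1$ and the cosine test, this is Zeno++ with $c=\rho/\gamma$, $\epsilon=0$ and $k=1$. We note three practical points:

- **Overhead.** A message needs at most $B$ comparisons. The server computes $N/H$ validation gradients per accepted message, however many messages it rejects.
- **Asynchrony.** The model is fixed during an epoch, as in buffered asynchronous SGD (Yang and Li, 2021). Workers never wait and never identify themselves.
- **Lazy validation.** The server can run $k$ pools that share one sequence of validation gradients and take turns, one acceptance each. Theorem 2(a) then applies to each pool.

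## 5 Theoretical Guarantees

**Definition 3 (Width).** A test has *width at most $A$* for a law $P$ if $P$ is carried by a set that contains no $A+1$ pairwise incompatible vectors.

**Definition 4 (Spherical Code).** For $c<1$, let $A(d,c)$ be the largest number of unit vectors in $\mathbb R^d$ whose pairwise inner products are all strictly below $c$.

The cosine test has width at most $A(d,c)$ for every law. It is classical that
$$A(d,c)=\min\{d+1,\lceil 1/|c|\rceil\}\ \ (c<0),\qquad A(d,0)=d+1,\qquad A(d,c)\ge e^{c^2d/2}\ \ (c>0).$$
The equalities follow from Rankin (1955). For the inequality, the caps $\{\langle u,\cdot\rangle\ge c\}$ around a maximal code cover the sphere, and each has measure at most $e^{-c^2d/2}$ (Ball, 1997).

If squared gradient norms lie in $[V_2,V_1]$, splitting the norms into dyadic ranges shows that the cosine-and-norm test has width at most $A(d,c)\,(1+\frac12\log_2(V_1/V_2))$.

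### 5.1 Main Results

We begin with Zeno++ itself.

**Theorem 1.** *Assume that mini-batch gradients have squared norms in $[V_2,V_1]$, where $V_2>0$. If $k>1$, assume also that they are $L$-Lipschitz in $x$. Suppose that*
$$c:=\rho/\gamma-\epsilon/V_1+2(k-1)\gamma L\sqrt{V_1/V_2}<1 .$$
*Then $T$ steps of Zeno++ have expected cost at most $A(d,c)\,T$. For $k=1$, equality holds on an instance in which every message is fresh.*

**Remark 1.** Theorem 2 of Xie et al. (2020) assumes $\rho\ge\alpha\sqrt\gamma V_1/V_2$, and its bound on the mean squared gradient contains the term $\sqrt\gamma(V_1/2+\epsilon)/\alpha$. It can therefore improve on the assumed bound $V_1$ only if $\rho/\gamma-\epsilon/V_1>1/2$. In that range, the worst-case cost of a step is at least the kissing number of $\mathbb R^d$.

One might save server work by shrinking $n_s$. This destroys the guarantee.

**Proposition 1.** *Let $\rho=\epsilon=0$ and $k=1$. Let $W$ be the supremum of the expected cost of a step over all laws of the per-sample gradient. If $n_s<n$, then $W=\infty$. If $n_s=rn$ for an integer $r\ge1$, then $1+dr\le W\le(d+1)r$.*

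Our main theorem says that a pool divides the worst-case number of rejections per step by exactly $B$.

**Theorem 2.** *Fix any test.*

*(a) If the test has width at most $A$ for $P_x$, then under any attack an epoch of ZenoPool at $x$ has expected cost at most*
$$(H+B-1)\Big(1+\frac{A-1}{B}\Big).$$

*(b) Let $P_x$ be uniform on $A$ pairwise incompatible vectors, and let all messages be fresh. Consider any server that starts with $B$ validation gradients, decides on each message when it arrives, spends a compatible validation gradient on each acceptance, and draws new ones only to replace spent ones. Its cost $\tau_H$ for $H$ acceptances satisfies, almost surely,*
$$\liminf_{H\to\infty}\frac{\tau_H}{H}\ge1+\frac{A-1}{B}.$$

**Remark 2.** On fresh traffic, the minimax long-run false-positive rate of these servers is therefore
$$\frac{A-1}{A+B-1}.$$
For the cosine test it equals $d/(d+B)$ at $c=0$. For $c<0$ it is at most $1/(1+|c|B)$ in every dimension. The proof uses no moment or symmetry assumption on the noise.

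A pool also tolerates validation data from a slightly different distribution.

**Theorem 3.** *Let the test have width at most $A$ for the law of the validation gradients. Let the fresh messages instead be i.i.d. from a law within total variation distance $\delta$ of it. If $u\ge0$ and*
$$B\ge\delta N+2\sqrt{AN}+u\sqrt N,$$
*then under any attack the epoch costs at most $N$ with probability at least $1-e^{-u^2}$.*

**Remark 3.** Zeno++ has no such tolerance. Suppose that with probability $\delta$ the validation gradient is incompatible with every honest gradient. Then a run with honest workers blocks forever after $1/\delta$ refreshes on average.

Finally, we bound the optimization error.

**Theorem 4.** *Let $F$ be $L$-smooth, let $\Delta=F(x_0)-\inf F$, and assume $\mathbb E_{v\sim P_x}\|v-\nabla F(x)\|^2\le V_3$ for all $x$. Let $x_s$ be the model after $s$ epochs, and put $\mathcal E_S=\frac1S\sum_{s<S}\mathbb E\|\nabla F(x_s)\|^2$.*

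*(a) Use either test of Definition 2, with $0<c<1$ and $\gamma\le c/(2L)$. Under any attack,*
$$\mathcal E_S\le\frac{16\Delta}{c\gamma S}+\frac{144V_3}{c^2}\cdot\frac NH .$$

*(b) Use the cosine-and-norm test, and let it have width at most $A$ for every $P_x$. Assume that mini-batch gradients have squared norm at most $V_1$, and that at most $J$ messages per epoch are not fresh. If $\gamma\le1/L$ and $B=\lceil2\sqrt{AN}+\sqrt{N\ln N}\rceil\le N/2$, then*
$$\mathcal E_S\le\frac{2\Delta}{\gamma S}+78V_1\frac{(B+J)^2}{N^2}.$$

**Remark 4.** In (a), the pool enters only through the factor $N/H$, which is at most $2$ when $B\le H$. Without attacks we may take $J=m$ in (b). Choosing $N=S$ then gives error $O(\log T/\sqrt T)$ after $T$ accepted messages, for fixed $A$ and $m$.

**Remark 5.** These results concern the filter. They do not show that using workers beats training on an unlimited supply of validation samples. They also do not cover a small held-out set whose mini-batch law is far from the workers' in total variation. For $c>0$ the width can be exponential in $d$, and Theorem 2(b) shows that a small pool cannot repair this.

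## 6 Examples

We report no experiments. Both examples are exact and use $n=n_s=1$.

### 6.1 Divergence Without Attacks

Let $z\in\mathbb R^2$ equal each of $(1,0)$ and $(\frac12,\pm\frac{\sqrt3}2)$ with probability $\frac15$, and $(-1,0)$ with probability $\frac25$. Let
$$f(x;z)=\langle z,x\rangle+\tfrac1{100}\sqrt{1+\|x\|^2}.$$
Since $\mathbb Ez=0$, the objective is smooth, strictly convex and minimized at $0$. Run Zeno++ on fresh messages with $k=1$, $\epsilon=0$ and $0\le\rho/\gamma\le0.4$.

Each gradient is within $1/100$ of its $z$. At every $x$, distinct samples are therefore compatible only when one is $(1,0)$ and the other is $(\frac12,\pm\frac{\sqrt3}2)$. Given that the validation sample is one of these three, the accepted sample is $(1,0)$ with probability $\frac13(\frac12+\frac13+\frac12)=\frac49$. The first coordinate of the accepted sample thus has mean
$$\tfrac35\big(\tfrac49+\tfrac59\cdot\tfrac12\big)-\tfrac25=\tfrac1{30}.$$

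The rescaled gradient is within $3/100$ of the sample, so its first coordinate has conditional mean at least $1/300$. By the strong law for bounded martingale differences, $F(x_t)\to\infty$ almost surely, for every $\gamma>0$. Theorem 4(b) applies to the same problem with $A=3$.

### 6.2 Stalling a Lazy Server

Let $f(x;z)=\frac L2\|x\|^2+\langle z,x\rangle$, with $z$ uniform on the unit sphere. Take $x_0=0$, $\rho=\epsilon=0$, $\gamma L<1$ and $k=2$. A Byzantine worker sends $v$ itself, which is accepted.

Fresh gradients now equal $z-\gamma Lv$, and they pass only if $\langle z,v\rangle\ge\gamma L$. If no other messages arrive, the next step has expected cost at least $e^{\gamma^2L^2d/2}$. Laziness can thus move a server into the exponential regime, as the last term of $c$ in Theorem 1 allows.

## 7 Conclusion

The worst-case number of honest gradients that a validation loop consumes per step is a packing number. Keeping $B$ validation gradients and spending them oldest first divides the worst-case waste by $B$, which is optimal. It remains open whether a similar bound holds when the model moves after every acceptance and the pool is never reset.

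## References

- Adan, I. and Weiss, G. Exact FCFS matching rates for two infinite multitype sequences. *Operations Research*, 2012.
- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Berezner, S., Kriel, C., and Krzesinski, A. Quasi-reversible multiclass queues with order independent departure rates. *Queueing Systems*, 1995.
- Cao, X., Fang, M., Liu, J., and Gong, N. FLTrust: Byzantine-robust federated learning via trust bootstrapping. *NDSS*, 2021.
- Caro, Y. New results on the independence number. Technical report, Tel Aviv University, 1979.
- Comte, C. Dynamic load balancing with tokens. *Computer Communications*, 2019.
- Damaskinos, G., El Mhamdi, E. M., Guerraoui, R., Patra, R., and Taziki, M. Asynchronous Byzantine machine learning (the case of SGD). *ICML*, 2018.
- Fang, M., Liu, J., Gong, N., and Bentley, E. AFLGuard: Byzantine-robust asynchronous federated learning. *ACSAC*, 2022.
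- Gao, A., et al. SecureAFL: Secure asynchronous federated learning. arXiv:2604.03862, 2026.
- Karimireddy, S. P., He, L., and Jaggi, M. Learning from history for Byzantine robust optimization. *ICML*, 2021.
- Karp, R., Vazirani, U., and Vazirani, V. An optimal algorithm for on-line bipartite matching. *STOC*, 1990.
- Liu, W., et al. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352, 2023.
- Mannor, S. and Shamir, O. From bandits to experts: On the value of side-observations. *NeurIPS*, 2011.
- McDiarmid, C. On the method of bounded differences. In *Surveys in Combinatorics*, 1989.
- Otsuka, K., et al. Robustifying asynchronous SGD via soft throttling. arXiv:2609.39357, 2026.
- Rankin, R. A. The closest packing of spherical caps in $n$ dimensions. *Proc. Glasgow Math. Assoc.*, 1955.
- Wei, V. K. A lower bound on the stability number of a simple graph. Bell Laboratories memorandum, 1981.
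- Xie, C., Koyejo, S., and Gupta, I. Zeno: Distributed stochastic gradient descent with suspicion-based fault-tolerance. *ICML*, 2019.
- Xie, C., Koyejo, O., and Gupta, I. Zeno++: Robust fully asynchronous SGD. *ICML*, 2020.
- Yang, Y.-R. and Li, W.-J. BASGD: Buffered asynchronous SGD for Byzantine learning. *ICML*, 2021.

# Appendix

## A Proofs

Fix a test and a law $P$ for which it has width at most $A$. For a list $s=(s_1,\dots,s_b)$, let $p(s)$ be the probability that a draw from $P$ is compatible with some $s_i$. Write $s_{1:j}=(s_1,\dots,s_j)$, and set $p(\emptyset)=0$.

### A.1 Zeno++

**Lemma 1 (Caro–Wei).** *If $v$ has law $P$, then $\mathbb E[1/p(v)]\le A$.*

*Proof.* In an infinite i.i.d. sequence from $P$, the terms compatible with no earlier term are pairwise incompatible. There are at most $A$ of them, and their expected number is $\sum_{j\ge0}\mathbb E(1-p(v))^j=\mathbb E[1/p(v)]$. ∎

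**Proof of Theorem 1.** Consider a step at $x$ whose validation gradient $v$ was computed at $y$. Then $\|x-y\|\le(k-1)\gamma\sqrt{V_1}$. Let $\tilde g$ be a fresh message, and let $g'$ be the gradient of the same mini-batch at $y$. We have
$$\Big\|\frac{\tilde g}{\|\tilde g\|}-\frac{g'}{\|g'\|}\Big\|\le\frac{2\|\tilde g-g'\|}{\|g'\|}\le2(k-1)\gamma L\sqrt{V_1/V_2}.$$
Hence $\cos(v,g')\ge c$ implies
$$\cos(v,\tilde g)\ge\rho/\gamma-\epsilon/V_1\ge\rho/\gamma-\epsilon/\|v\|^2 .$$

Define $p$ using $P_y$ and the cosine test with threshold $c$. Given the past, each fresh message passes with probability at least $p(v)$. Other messages can only end the step sooner. The expected cost of the step given $y$ and $v$ is therefore at most $1/p(v)$. Given $y$, the vector $v$ has law $P_y$, so Lemma 1 bounds the expected cost by $A(d,c)$.

For equality, take $n=1$ and $f(x;z)=\sqrt{V_1}\langle z,x\rangle$, with $z$ uniform on a largest code. A message passes exactly when it equals $v$. ∎

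When $\epsilon=0$ and the norms are unrestricted, the same example is available for every batch size. Given a code $u_1,\dots,u_A$, let a per-sample gradient be $K^Iu_I$, where $\Pr(I\le i)=(i/A)^{1/n}$. The largest index in a mini-batch is uniform. For large $K$, two mini-batches pass the cosine test exactly when their largest indices agree.

**Proof of Proposition 1.** Let $n_s<n$ and fix a unit vector $e$. Let a per-sample gradient be $e$ with probability $\theta$ and $-ne$ otherwise. A batch of either size points along $e$ if all its samples equal $e$, and along $-e$ otherwise. The expected cost is at least $\theta^{n_s}/\theta^n$, which is unbounded as $\theta\to0$.

Now let $n_s=rn$. An independent copy $v'$ of $v$ is an average of $r$ worker gradients. If $\langle v,v'\rangle\ge0$, at least one of them passes. So a worker gradient passes with probability at least $\frac1r\Pr(\langle v,v'\rangle\ge0\mid v)$, and Lemma 1 gives $W\le(d+1)r$.

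For the lower bound, let $u_0,\dots,u_d$ be unit vectors with pairwise inner products $-1/d$, and let $K>dn_s$. A sample equals $Ku_i$ with probability $\theta$ for each $i\ge1$, and equals $u_0$ otherwise. No batch sums to zero.

Suppose that the validation batch consists of one $Ku_i$ and $n_s-1$ copies of $u_0$. Then $\langle v,u_j\rangle<0$ for all $j\ne i$. A worker batch can pass only if it contains $Ku_i$, which has probability at most $n\theta$. Counting these validation batches and the batch of all $u_0$ gives
$$W\ge\frac{d\,n_s\theta(1-d\theta)^{n_s-1}}{n\theta}+(1-d\theta)^{n_s}.$$
The right side tends to $dr+1$ as $\theta\to0$. ∎

### A.2 ZenoPool

In Lemmas 2 and 3, $P$ is a law on a finite set, with every point of positive mass. For a list $s$ of length $b$, define
$$\mu_b(s)=\prod_{j=1}^b\frac{P(s_j)}{p(s_{1:j})},\qquad Z_b=\sum_s\mu_b(s),\qquad Z_0=1 .$$
Pools are listed oldest first.

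**Lemma 2 (Product form).** *Run a pool of size $b$ on fresh messages only.*

*(i) If the list left by an acceptance has law $\mu_{b-1}/Z_{b-1}$, so does the list left by the next acceptance. That acceptance takes $Z_b/Z_{b-1}$ messages in expectation.*

*(ii) If the full pool has law $\mu_b/Z_b$ before a message, it has the same law before the next message. The message is accepted with probability $Z_{b-1}/Z_b$.*

*Proof.* By definition,
$$\mu_b(s)\,p(s)=\mu_{b-1}(s_{1:b-1})\,P(s_b).\tag{1}$$
A message deletes entry $i$ of $s$ with probability $p(s_{1:i})-p(s_{1:i-1})$. We claim that for every list $r$ of length $b-1$,
$$\sum_s\mu_b(s)\Pr(\text{one message reduces }s\text{ to }r)=\mu_{b-1}(r).\tag{2}$$
Fix the deleted value $w$, and put $\alpha_j=p(r_{1:j})$ and $\beta_j=p(r_{1:j},w)$. The list obtained by inserting $w$ into $r$ at position $i$ contributes $P(w)\prod_jP(r_j)$ times
$$\frac{\beta_{i-1}-\alpha_{i-1}}{\alpha_1\cdots\alpha_{i-1}\,\beta_{i-1}\cdots\beta_{b-1}}=\kappa_i-\kappa_{i-1}.$$
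Here $\kappa_0=0$, and $\kappa_i=(\alpha_1\cdots\alpha_{i-1}\beta_i\cdots\beta_{b-1})^{-1}$ for $1\le i\le b$. The sum over $i$ telescopes to $(\alpha_1\cdots\alpha_{b-1})^{-1}$. Summing over $w$ proves (2).

For (i), identity (1) shows that the refilled pool equals $s$ with probability $\mu_b(s)p(s)/Z_{b-1}$. Waiting for an acceptance divides the deletion probabilities by $p(s)$, so (2) gives the law of the remaining list. The wait has conditional mean $1/p(s)$, and hence mean $Z_b/Z_{b-1}$.

For (ii), the mass that leaves $s$ through an acceptance is the left side of (1). By (2), the mass that enters $s$ is the right side. Summing (1) over $s$ gives $Z_{b-1}$. ∎

**Lemma 3 (Higher-order Caro–Wei).** *For every $b\ge1$,*
$$\frac{Z_b}{Z_{b-1}}\le\frac{A+b-1}{b}.$$

*Proof.* Give each point $w$ an independent exponential variable $X_w$ of rate $P(w)$. Define
$$M_v=\min_{w\sim v}X_w,\qquad Y=\sum_vP(v)M_v .$$

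We first show that $\mathbb EY^b=b!\,Z_b$. Expanding the power gives
$$\mathbb EY^b=\sum_s\prod_jP(s_j)\int_{\mathbb R_+^b}\Pr(M_{s_j}>t_j\text{ for all }j)\,dt .$$
After summing over $s$, all $b!$ orderings of the $t_j$ contribute equally. On the region $t_1>\dots>t_b>t_{b+1}:=0$, the event requires each $X_w$ to exceed $t_j$, where $j$ is the first index with $w\sim s_j$, if there is one. Its probability is
$$\exp\Big(-\sum_jt_j\big(p(s_{1:j})-p(s_{1:j-1})\big)\Big)=\exp\Big(-\sum_j(t_j-t_{j+1})\,p(s_{1:j})\Big).$$
This integrates over the region to $\prod_j1/p(s_{1:j})$, which proves the identity.

Next we integrate by parts. Let $X$ be exponential with rate $\lambda$, and let $\psi$ be continuous and piecewise polynomial with $\psi(0)=0$. Then $\lambda\,\mathbb E\psi(X)=\mathbb E\psi'(X)$. Apply this to $M_wY^{b-1}$ as a function of $X_w$. It vanishes at $X_w=0$ because $w\sim w$. Summing over $w$, and writing $\partial_w=\partial/\partial X_w$, we get
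$$\mathbb EY^b=\mathbb E\Big[Y^{b-1}\sum_w\partial_wM_w\Big]+(b-1)\,\mathbb E\Big[Y^{b-2}\sum_wM_w\,\partial_wY\Big].$$
The second term is absent when $b=1$.

Almost surely, $\partial_wM_w$ is $1$ if $X_w$ is the smallest variable among the points compatible with $w$, and is $0$ otherwise. Since the test is symmetric, the points with $\partial_wM_w=1$ are pairwise incompatible. Hence $\sum_w\partial_wM_w\le A$.

The function $Y$ is nondecreasing and homogeneous of degree one in $(X_w)$, and $M_w\le X_w$. Euler's identity gives
$$\sum_wM_w\,\partial_wY\le\sum_wX_w\,\partial_wY=Y .$$
Therefore $\mathbb EY^b\le(A+b-1)\,\mathbb EY^{b-1}$. Dividing by $b!$ proves the lemma. ∎

To compare runs, fix a sequence $v_1,v_2,\dots$ of validation gradients, and describe a state by the set $U$ of spent indices. A message $g$ processed with *window* $\ell$ adds to $U$ the least $j\le\ell$ with $j\notin U$ and $v_j\sim g$, if there is one. A pool of size $B$ uses the window $|U|+B$. The next lemma is the usual monotonicity of greedy matching (cf. Karp et al., 1990).

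**Lemma 4.** *Let $U\subseteq U'$, and process the same message with windows $\ell\le\ell'$. Then the inclusion persists. If $\ell=\ell'$, then $|U'|-|U|$ does not increase.*

*Proof.* Suppose that $U$ gains an index $j\notin U'$. Then $j$ is a candidate for $U'$. A smaller candidate for $U'$ would also be a candidate for $U$, so $U'$ gains $j$ too. With equal windows, every candidate for $U'$ is a candidate for $U$, so $U$ grows whenever $U'$ does. ∎

**Proof of Theorem 2(a).** A message that is not fresh can only enlarge the spent set. By Lemma 4 and induction, inserting such messages never increases the cost of an epoch. We may therefore assume that all messages are fresh. Let $\tau_H$ be the cost.

First let $P$ have finite support. Draw the first $B-1$ validation gradients jointly from $\mu_{B-1}/Z_{B-1}$, and the rest independently from $P$. Feed the same messages to two pools of size $B$. Run I starts from $U=\emptyset$. Run II starts from $U'=\{1,\dots,B-1\}$, so it sees only i.i.d. validation gradients and is a copy of ZenoPool.

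Lemma 4 gives $U\subseteq U'$ throughout. When Run I has made $H+B-1$ acceptances, Run II has thus made at least $H$. By Lemmas 2(i) and 3,
$$\mathbb E\tau_H\le(H+B-1)\frac{Z_B}{Z_{B-1}}\le(H+B-1)\frac{A+B-1}{B}.$$

For general $P$, draw $K$ points from $P$ and apply this bound to their empirical law, for which the width is at most $A$ almost surely. For fixed $t$, the variable $\min(\tau_H,t)$ depends on at most $N+t$ draws. As $K\to\infty$, these draws use distinct sample indices with probability tending to one. Conditionally on that event they are i.i.d. from $P$. The bound therefore holds for $\mathbb E\min(\tau_H,t)$ under $P$. Now let $t\to\infty$. ∎

**Proof of Theorem 2(b).** The case $A=1$ is trivial. Let $A\ge2$, and call the $A$ vectors *types*. Let $a_i(t)$ count the accepted messages of type $i$ among $g_1,\dots,g_t$. Let $n_i(j)$ count type $i$ among the first $j$ validation gradients. Every server in the statement satisfies
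$$a_i(t)\le\min\Big\{a_i(t-1)+\mathbf 1[g_t\text{ has type }i],\ \ n_i\Big(B+\sum_la_l(t-1)\Big)\Big\},$$
and ZenoPool satisfies this with equality. The right side is nondecreasing in each $a_l(t-1)$. By induction, no server has accepted more messages than ZenoPool at any time.

The type counts in the full pool form an irreducible Markov chain on the nonnegative integer vectors of length $A$ with sum $B$. Each feasible move of one unit between two types has probability $1/A^2$. The chain is symmetric, so its stationary law is uniform. Under that law, a given type is absent with probability
$$\binom{A+B-2}{B}\Big/\binom{A+B-1}{B}=\frac{A-1}{A+B-1}.$$
By the ergodic theorem, ZenoPool accepts a limiting fraction $B/(A+B-1)$ of the messages. ∎

**Proof of Theorem 3.** Consider an auxiliary run that receives only the fresh messages $g_1,\dots,g_N$ and processes $g_j$ with window $j$. Let $D$ be its number of rejections.

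*Bounded differences.* Deleting $v_i$ amounts to starting with index $i$ already spent. Deleting $g_j$ removes at most one index from the spent set at time $j$. By Lemma 4 with equal windows, either deletion lowers the final number of acceptances by $0$ or $1$. Replacing any one of the $2N$ independent inputs therefore changes $D$ by at most $1$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr\big(D\ge\mathbb ED+u\sqrt N\big)\le e^{-u^2}.$$

*The mean.* First let $\delta=0$ and let $P$ have finite support. For $b\ge1$, put a list with law $\mu_b/Z_b$ in front of the validation sequence, and run a pool of size $b$ from the empty spent set. By Lemmas 2(ii) and 3, it accepts at least $Nb/(A+b-1)$ of the $N$ messages in expectation. Its window for $g_j$ is at most $b+j$.

On this extended sequence, the auxiliary run starts with the first $b$ indices spent and uses window $b+j$. By Lemma 4, the number $N-D+b$ is at least the number of acceptances of the pool. Hence
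$$\mathbb ED\le b+\frac{N(A-1)}{A+b-1}\le2\sqrt{AN}\qquad\text{for }b=\lfloor\sqrt{AN}\rfloor .$$
The empirical approximation used for Theorem 2(a) extends this to every $P$.

For $\delta>0$, couple each $g_j$ with a draw from $P$ so that they differ with probability at most $\delta$. Bounded differences give $\mathbb ED\le2\sqrt{AN}+\delta N$. Thus $D\le B-1$ with probability at least $1-e^{-u^2}$.

*Comparison with the epoch.* On that event, we show by induction that, while the epoch lasts, its spent set $U$ contains the spent set of the auxiliary run. If this holds before $g_j$, then $|U|\ge j-1-(B-1)$. The epoch's window $|U|+B$ is then at least $j$, and Lemma 4 preserves the inclusion. Other messages only enlarge $U$. The auxiliary run accepts at least $N-B+1=H$ messages, so the epoch ends no later than $g_N$. ∎

**Proof of Theorem 4.** Condition on the start of an epoch at $x$. Let $G=\nabla F(x)$, let $\bar g$ be the average of the $H$ applied vectors, and let $x^+=x-\gamma\bar g$.

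(a) Smoothness and Jensen's inequality give
$$F(x^+)\le F(x)-\frac\gamma H\sum_g\Big(\langle G,g\rangle-\frac{L\gamma}2\|g\|^2\Big),$$
where the sum is over the applied vectors. Let $v$ be the validation gradient spent on $g$, and let $e=\|v-G\|$. Under either test, $\langle v,g\rangle\ge c\|v\|\|g\|$ and $\frac12\|v\|\le\|g\|\le2\|v\|$. Since $L\gamma\le c/2$, the summand is at least
$$\frac c2\|v\|\|g\|-e\|g\|\ \ge\ \frac c4\|v\|^2-2e\|v\|\ \ge\ \frac c8\|v\|^2-\frac8ce^2\ \ge\ \frac c{16}\|G\|^2-\frac9ce^2 .$$
The last step uses $\|v\|^2\ge\frac12\|G\|^2-e^2$.

Each of the $N$ validation gradients is spent at most once, so $\mathbb E\sum_ge^2\le NV_3$ whatever the attack. Thus
$$\mathbb EF(x^+)\le F(x)-\frac{c\gamma}{16}\|G\|^2+\frac{9\gamma V_3N}{cH}.$$
Summing over the epochs proves (a).

(b) For $\gamma\le1/L$, smoothness gives
$$F(x^+)\le F(x)-\frac\gamma2\|G\|^2+\frac\gamma2\|\bar g-G\|^2 .$$
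Let $\hat g$ be the average of the gradients at $x$ of the next $H$ fresh mini-batches. Then $\mathbb E\|\hat g-G\|^2\le V_1/H$. Accepted vectors have norm at most $2\sqrt{V_1}$, so $\|\bar g-\hat g\|\le3\sqrt{V_1}$ always.

By Theorem 3 with $\delta=0$ and $u=\sqrt{\ln N}$, the epoch costs at most $N$ with probability at least $1-1/N$. On that event, at most $B-1+J$ accepted messages lie outside the first $H$ fresh ones. Hence $\|\bar g-\hat g\|\le3\sqrt{V_1}(B+J)/H$. Using $H\ge N/2$ and $B^2\ge4N$,
$$\mathbb E\|\bar g-G\|^2\le\frac{2V_1}H+18V_1\Big(\frac{(B+J)^2}{H^2}+\frac1N\Big)\le78V_1\frac{(B+J)^2}{N^2}.$$
Summing over the epochs proves (b). ∎
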